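# Minimum-Information Stabilization by Linear Retentive Controllers: One Bit for One Mass, About log m Bits for m Masses

Claude

*Autonomous unpublished manuscript*

*Abstract*— A linear time-invariant controller that senses only the position of a free mass or of a frictionless inverted pendulum needs memory to stabilize it. We ask how much information this takes when memory is charged together with sensing, as in the retentive model of Fox and Tishby. We consider linear-Gaussian time-invariant controllers of any order, acting through a zero-order hold. For one body, the infimal rate exceeds the classic data rate by exactly one bit per sample, at every sampling frequency. For $m$ free masses we find the infimal rate in closed form. It grows like $\log_2 m$ bits, so controlling independent masses separately is suboptimal by an unbounded factor. In both cases we determine the entire trade-off between the memory and sensory rates. For $m$ identical pendulums we give bounds that are tight in the limits of fast and slow sampling.

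## I. INTRODUCTION

An agent that balances a stick can see where the stick is, but must infer how fast it moves by comparing what it sees with what it remembers. Its control therefore rests on two flows of information, one from its sensor and one from its own past.

The first flow is well understood. By the data-rate theorem, the threshold rate for stabilization is $h$, the sum of the log-moduli of the unstable eigenvalues [3], [4]. The same threshold governs directed information [5], and it has been refined for finite alphabets [6] and studied for general sensors [7]. Linear feedback over a Gaussian channel can need more when the plant is non-minimum phase [8]. In all these results the controller's memory is free.

Fox and Tishby [1], [2] charge for both flows, by measuring the information that the new memory state holds on the previous state and the observation. They derive necessary conditions for an optimal linear-Gaussian time-invariant (LTI) controller. Their problem is non-convex, and they observe numerically that memory modes switch on discontinuously. They propose the trade-off between memory and sensing, earlier studied in finite-state systems [9], as a direction for further work. Imperfect memory is also the subject of finite-wordlength design [10], [11], which optimizes performance at a given precision.

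Here we ask: *"How much information does it take to make up for a missing velocity sensor, and must it be paid again for each body?"* The question is sharpest for free masses, where $h=0$ and the data-rate theorem imposes no constraint.

Our first contribution is the exact stabilization threshold of LTI retentive controllers for one free mass or inverted pendulum. It is $h$ plus one bit per sample. The extra bit does not shrink as sampling becomes faster, although $h$ does.

Our second contribution is the exact threshold for $m$ free masses. Two masses need about 1.74 bits per sample, and a thousand need fewer than 11. Such rates require coupling masses that have no physical interaction. Both thresholds follow from an exact description of the achievable pairs of memory and sensory rates. To our knowledge, these are the first exact thresholds in the retentive model that differ from the classic data rate.

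Section II defines the plant and the rates. Section III states and proves the results, with two supporting proofs given in the appendices. Section IV works out examples.

## II. PRELIMINARIES

### A. Control task

Consider $m$ identical bodies with positions $p\in\mathbb R^m$, velocities $v=\dot p$ and dynamics $\ddot p=\sigma^2p+u$. They are free masses if $\sigma=0$ and linearized inverted pendulums if $\sigma>0$. Time is measured in sampling periods, so fast sampling means small $\sigma$. The control is held constant between samples.

*Definition 1:* The $m$-body plant has state $x_t=(p_t,v_t)$ and dynamics

$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\epsilon_t,$$

where $C=[\,I\;\;0\,]$ and

$$A=\begin{bmatrix}\cosh\sigma&\sigma^{-1}\sinh\sigma\\ \sigma\sinh\sigma&\cosh\sigma\end{bmatrix}\otimes I_m,\qquad B=\begin{bmatrix}\sigma^{-2}(\cosh\sigma-1)\\ \sigma^{-1}\sinh\sigma\end{bmatrix}\otimes I_m,$$

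extended continuously to $\sigma=0$. The noises are independent, centered, white and Gaussian, with arbitrary covariances $\Sigma_\xi\succ0$ and $\Sigma_\epsilon\succeq0$.

Logarithms are natural, so one bit is $\log2$. We write $\lambda=e^\sigma$. The classic data rate is $h=m\log\lambda$.

For $\sigma>0$ we use the modal coordinates $a=v+\sigma p$ and $b=v-\sigma p$. After rescaling $u$ and $y$, the plant is

$$a_{t+1}=\lambda(a_t+u_t)+\xi^a_t,\qquad b_{t+1}=\lambda^{-1}b_t+u_t+\xi^b_t,\qquad y_t=a_t-b_t+\epsilon_t. \tag{1}$$

### B. Bounded retentive control

*Definition 2:* A retentive LTI controller [1] has a memory state $z_t\in\mathbb R^d$, of any finite dimension, and control law

$$z_t=Fz_{t-1}+Gy_t+\zeta_t,\qquad u_t=Lz_t,$$

where $\zeta_t\sim\mathcal N(0,\Sigma_\zeta)$ is independent white noise. It is *stabilizing* if the closed-loop matrix has spectral radius below 1.

Independent noise in $u_t$, which [1] also allows, can be absorbed into $\xi_t$. Below, "controller" always refers to Definition 2, and covariances and information are evaluated in the stationary process.

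*Definition 3:* The information rate of a controller [1] is $\mathcal I=\mathbb I[z_{t-1},y_t;z_t]$. It is the sum of the *memory rate* and the *sensory rate*

$$\mathcal I_M=\mathbb I[z_{t-1};z_t],\qquad \mathcal I_S=\mathbb I[y_t;z_t|z_{t-1}].$$

The sensory rate is that of [9]. Information available from both sources is assigned here to memory.

*Problem 1:* Find the closure $\mathcal R$ of the set of pairs $(R_M,R_S)\in\mathbb R^2$ for which some stabilizing controller has $\mathcal I_M\le R_M$ and $\mathcal I_S\le R_S$. In particular, find the threshold $\mathcal I^*=\inf\mathcal I$ over stabilizing controllers.

The design problem of [1] minimizes $\mathcal I$ subject to a bound $c$ on a quadratic cost rate. Its value over stabilizing controllers is at least $\mathcal I^*$ for every $c$, and tends to $\mathcal I^*$ as $c\to\infty$.

*Lemma 1:*

1) A stabilizing controller with $\mathcal I<\infty$ can be replaced by one with the same rates and $\Sigma_\zeta\succ0$.
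2) For any linear plant, a stabilizing controller with $\Sigma_\zeta\succ0$ also stabilizes nearby plants, and its rates are continuous in $(A,B,\Sigma_\xi,\Sigma_\epsilon)$. If $\Sigma_\zeta$ is multiplied by a factor tending to infinity, its rates tend to those for the noiseless plant.

*Proof:* Let $\mathcal V$ be the range of $\Sigma_\zeta$. A finite rate forces $Fz_{t-1}+Gy_t\in\mathcal V$ almost surely. Then $z_{t-1}$ has support $\mathcal V$, while $y_t$ has full support given $z_{t-1}$, because $\Sigma_\xi\succ0$. Hence $\mathcal V$ is $F$-invariant and contains the range of $G$, and we can restrict the controller to $\mathcal V$.

When $\Sigma_\zeta\succ0$,

$$e^{2\mathcal I}=\frac{\det\Sigma_z}{\det\Sigma_\zeta},\qquad e^{2\mathcal I_S}=\frac{\det\Sigma_{z_t|z_{t-1}}}{\det\Sigma_\zeta}.$$

Stability is an open condition, and the stationary covariance of a stable system is continuous in its parameters. Finally, multiplying $\Sigma_\zeta$ by a factor has the same effect on the rates as dividing $\Sigma_\xi$ and $\Sigma_\epsilon$ by it. □

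## III. THE MEMORY-SENSORY TRADE-OFF

### A. Main results

*Theorem 1:* For the $m$-body plant, every pair in $\mathcal R$ satisfies $R_M>0$, $R_S>h$ and

$$\left(e^{2R_M}-1\right)\left(e^{2(R_S-h)/m}-1\right)\ge m. \tag{2}$$

If $m=1$ or $\sigma=0$, these conditions describe $\mathcal R$ exactly.

For a single free mass, (2) says that the product of the signal-to-noise ratios of memory and sensing is at least 1.

To state the threshold, let $\tau$ be the positive solution of $\tau-1/\tau=m-1$, and define

$$\Phi_m=\log(1+\tau)+\frac{m-1}{2}\log\left(1+\frac1\tau\right).$$

Then $\Phi_1=\log2$ and $\Phi_m=\log m+\frac12+O(1/m)$.

*Theorem 2:*

1) The $m$-body plant has $\mathcal I^*\ge h+\Phi_m$, with equality if $m=1$ or $\sigma=0$.
2) For all $m$ and $\sigma$,
$$m\log\left(\lambda+\sqrt{\lambda^2-1}\right)\le\mathcal I^*\le m\log(2\lambda).$$
3) Let $\ddot p=K_0p+K_1\dot p+u$, with arbitrary fixed $m\times m$ matrices $K_0,K_1$, be sampled with a zero-order hold and all positions observed. As the sampling period tends to 0, $\limsup\mathcal I^*\le\Phi_m$.

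For fixed $m$, the excess $\mathcal I^*-h$ of the pendulums therefore tends to $\Phi_m$ as $\sigma\to0$ and to $m$ bits as $\sigma\to\infty$. Moreover, $\Phi_m$ is the exact fast-sampling worst case among the systems in part 3.

*Corollary 1:* Consider $m\ge2$ free masses with independent noises. Any stabilizing controller made of $m$ independent single-mass controllers has $\mathcal I\ge m\log2>\Phi_m$. Such controllers are strictly suboptimal for the design problem of [1] whenever $c$ is large enough.

### B. Reduction to covariance matrices

We replace the controller, whose order is unbounded, by two $2m\times2m$ matrices. The matrix $P\succ0$ represents the error covariance of the state predicted from memory, and $N\succeq0$ the covariance of that prediction. Define

$$g=PC^\intercal(CPC^\intercal)^{-1/2},\qquad \Delta=P-A^{-1}PA^{-\intercal},$$

$$E=gg^\intercal-\Delta,\qquad M=gg^\intercal+N.$$

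In a noiseless plant, $M$ is the covariance of the estimate that combines memory with the new observation. The matrix $E$ is the covariance lost when this estimate is stored. These definitions and the next two lemmas apply in any state coordinates.

*Lemma 2:* For a stabilizing controller, let $P=\Sigma_{x_t|z_{t-1}}$ and $N=\Sigma_x-P$. Then $P\succ0$, $N\succeq0$, $E\succ0$ and

$$e^{2\mathcal I_S}\ge\det(g^\intercal E^{-1}g). \tag{3}$$

Choose $\Psi\in\mathbb R^{m\times2m}$ with $\Psi g=0$ and $\Psi E\Psi^\intercal=I$, and let $\mu_i$ be the eigenvalues of $\Psi N\Psi^\intercal$. Then

$$e^{2\mathcal I_M}\ge\prod_i\max(1,\mu_i). \tag{4}$$

*Proof:* See Appendix I.

*Lemma 3:* Let $B^\perp$ be a matrix whose kernel is the range of $B$. Suppose that $P\succ0$ and $N\succeq0$ satisfy $M\succ E\succ0$, and that $\Sigma=P+N$ satisfies

$$B^\perp(A\Sigma A^\intercal-\Sigma)B^{\perp\intercal}=0. \tag{5}$$

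Then some stabilizing controller with $\Sigma_\zeta\succ0$ has, on the noiseless $m$-body plant,

$$e^{2\mathcal I}=\frac{\det M}{\det E},\qquad e^{2\mathcal I_S}=\det\left(I+g^\intercal(E^{-1}-M^{-1})g\right). \tag{6}$$

By Lemma 1, the corresponding pair of rates belongs to $\mathcal R$.

*Proof:* See Appendix II.

### C. Lower bound

All our lower bounds come from one inequality.

*Lemma 4:* Let $\sigma>0$, $\theta=\lambda^2-1$ and $\kappa=\theta/\lambda^2$. For a stabilizing controller with finite rate, put $\alpha=e^{2\mathcal I_S/m}-1$ and $\gamma=e^{2\mathcal I_M}-1$. Then $\alpha>\theta$ and

$$\left(1-\frac\theta\alpha\right)^m(1+\kappa\gamma)\ge1. \tag{7}$$

*Proof:* We apply Lemma 2 in the coordinates (1), with subscripts denoting blocks. The two eigenvalues of $A$ are reciprocal, so the off-diagonal blocks of $\Delta$ vanish:

$$\Delta=\operatorname{diag}(\kappa P_{aa},-\theta P_{bb}).$$

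We will bound the ratio

$$r=\lambda^{2m}\frac{\det P_{bb}}{\det P_{aa}}$$

from above using the sensory rate and from below using the memory rate.

*Step 1: consequences of $E\succ0$.* Let $\Theta=g^\intercal\Delta^{-1}g-I$. The matrix

$$\begin{bmatrix}\Delta&g\\ g^\intercal&I\end{bmatrix}$$

has Schur complements $-E$ and $-\Theta$. The first shows that it has $m$ positive and $2m$ negative eigenvalues. Since $\Delta$ has $m$ of each sign, the second shows that $\Theta\succ0$. The identity $E\Delta^{-1}g=g\Theta$ then gives

$$g^\intercal E^{-1}g=I+\Theta^{-1}. \tag{8}$$

Next let $T=[\,g\;\;\Delta\Psi^\intercal\,]$. Since $\Psi g=0$ and $\Psi\Delta\Psi^\intercal=-I$,

$$T^\intercal\Delta^{-1}T=\operatorname{diag}(I+\Theta,-I),\qquad \Psi T=[\,0\;\;{-I}\,].$$

Thus $T$ is invertible and $T^\intercal(\Delta^{-1}+\Psi^\intercal\Psi)T\succeq0$. Hence

$$-\Delta^{-1}\preceq\Psi^\intercal\Psi. \tag{9}$$

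*Step 2: sensing.* The matrix $P-gg^\intercal$ has rank $m$ and is the covariance of $(a_t,b_t)$ given $z_{t-1}$ and $a_t-b_t$. Its four blocks are therefore equal and positive definite. In particular,

$$P_{aa}-g_ag_a^\intercal=P_{bb}-g_bg_b^\intercal\succ0.$$

It follows that $X=I-g_a^\intercal P_{aa}^{-1}g_a$ and $Y=I-g_b^\intercal P_{bb}^{-1}g_b$ are positive definite, with

$$\det P_{aa}\det X=\det P_{bb}\det Y.$$

Substituting $\Delta$ into the definition of $\Theta$ gives $\theta\Theta=Y-\lambda^2X$. Hence $0\prec\theta\Theta\prec Y\preceq I$, and

$$r=\frac{\det(Y-\theta\Theta)}{\det Y}=\det\left(I-\theta\,\Theta^{1/2}Y^{-1}\Theta^{1/2}\right)\le\det(I-\theta\Theta).$$

Let $s\in(0,1/\theta)$ be the mean eigenvalue of $\Theta$. The arithmetic-geometric mean inequality gives $r\le(1-\theta s)^m$. By (3), (8) and the convexity of $s\mapsto\log(1+1/s)$, we also have $\alpha\ge1/s$. Therefore

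$$\alpha>\theta,\qquad r\le(1-\theta/\alpha)^m. \tag{10}$$

*Step 3: memory.* By (1), $a_{t+1}-\lambda b_{t+1}$ equals $\lambda a_t-b_t$ plus independent noise, whatever the control. Comparing stationary covariances, the cross terms cancel and leave $\Sigma_{bb}\succeq\Sigma_{aa}$, where $\Sigma=P+N$.

Let $n=N^{1/2}$ have row blocks $n_a,n_b$, and put

$$U=n_a^\intercal P_{aa}^{-1}n_a,\qquad V=n_b^\intercal P_{bb}^{-1}n_b.$$

Then

$$1\le\frac{\det\Sigma_{bb}}{\det\Sigma_{aa}}=\frac{r}{\lambda^{2m}}\cdot\frac{\det(I+V)}{\det(I+U)}. \tag{11}$$

Let $\Gamma\succeq0$ be the positive part of $n^\intercal\Psi^\intercal\Psi n-I$. By (4), $\det(I+\Gamma)\le1+\gamma$. By (9),

$$\theta^{-1}V-\kappa^{-1}U=-n^\intercal\Delta^{-1}n\preceq I+\Gamma,$$

which rearranges to

$$I+V\preceq\lambda^2(I+U+\kappa\Gamma).$$

Since $V$ has rank at most $m$, $\det(I+V)$ is the product of the $m$ largest eigenvalues of $I+V$. All eigenvalues of $I+U+\kappa\Gamma$ are at least 1. Monotonicity of eigenvalues thus gives

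$$\det(I+V)\le\lambda^{2m}\det(I+U+\kappa\Gamma)\le\lambda^{2m}\det(I+U)\det(I+\kappa\Gamma).$$

Expanding in the eigenvalues of $\Gamma$ and using $\kappa<1$,

$$\det(I+\kappa\Gamma)\le1+\kappa\left(\det(I+\Gamma)-1\right)\le1+\kappa\gamma.$$

Now (11) yields $1\le r(1+\kappa\gamma)$. Together with (10), this proves (7). □

### D. Structure of the optimal solution

*Lemma 5:* If $m=1$ and $\sigma>0$, then for every $D\in(0,1)$,

$$\left(\tfrac12\log\frac1{1-D},\ \tfrac12\log\frac{\lambda^2}{D}\right)\in\mathcal R.$$

*Proof:* In the coordinates (1), take

$$P=\begin{bmatrix}1+s&s\\ s&s\end{bmatrix},\qquad N=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad s=\frac{1-D}{\lambda^2-1}.$$

Then $g=(1,0)^\intercal$, $M=I$ and $E=\operatorname{diag}(D/\lambda^2,\,1-D)$. With $B^\perp=[\,1\;\;{-\lambda}\,]$, condition (5) reads $\Sigma_{aa}=\Sigma_{bb}$, which holds. Lemma 3 gives the stated rates. □

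For several free masses, the cheapest design concentrates the memory in one mode. The obstacle is (5), a matrix equation of which our initial design satisfies only the trace. We repair it by an antisymmetric coupling of the masses. The use of antisymmetric terms to make a trace condition sufficient is familiar from stabilization by rotation [12].

*Lemma 6:* If $\sigma=0$, then for every $m$ and every $\alpha>0$,

$$\left(\tfrac12\log(1+m/\alpha),\ \tfrac m2\log(1+\alpha)\right)\in\mathcal R. \tag{12}$$

*Proof:* In the coordinates $(p,v)$,

$$\Delta=\begin{bmatrix}P_{pv}+P_{vp}-P_{vv}&P_{vv}\\ P_{vv}&0\end{bmatrix}.$$

With $B^\perp=[\,I\;\;{-\frac12I}\,]$, condition (5) says that $\Sigma_{pv}$ is antisymmetric.

We first work with the simpler matrix

$$J=\begin{bmatrix}0&I\\ I&0\end{bmatrix}$$

in place of $\Delta$. Call a pair $(g,N)$, with $g\in\mathbb R^{2m\times m}$, *admissible* if $gg^\intercal\succ J$, $N\succ0$ and $N+J\succ0$. Define its rates by (6), with $E=gg^\intercal-J$ and $M=gg^\intercal+N$. Call it *balanced* if $M_{pv}$ is antisymmetric. Admissibility is an open condition, and the rates are continuous on admissible pairs.

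*Step 1: the rates of a balanced admissible pair lie in $\mathcal R$.* Since $gg^\intercal\succ J$, the block $g_p$ is invertible. Let $T=\operatorname{diag}(\varepsilon^{-1}I,\varepsilon I)$ and define

$$P'=Tgg^\intercal T+\operatorname{diag}\left(0,\,I-\varepsilon^2g_vg_v^\intercal\right),\qquad N'=TNT.$$

For small $\varepsilon>0$ we have $P'\succ0$ and $P'_{vv}=I$. The matrices $g'$ and $\Delta'$ derived from $P'$ satisfy

$$g'g'^\intercal=Tgg^\intercal T,\qquad T^{-1}\Delta'T^{-1}=J+O(\varepsilon^2).$$

Also $(P'+N')_{pv}=M_{pv}$, so (5) holds. Lemma 3 therefore applies to $(P',N')$ for small $\varepsilon$. The resulting rates tend to those of $(g,N)$ as $\varepsilon\to0$.

*Step 2: an admissible pair.* Let $\mathbf 1\in\mathbb R^m$ be the all-ones vector and $W=I+\mathbf 1\mathbf 1^\intercal/\alpha$. For $\eta>0$, take

$$g=\sqrt{\frac{1+1/\alpha}{2}}\begin{bmatrix}I\\ I\end{bmatrix},\qquad N=\frac12\begin{bmatrix}W&-W\\-W&W\end{bmatrix}+\eta I.$$

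In the coordinates $(p\pm v)/\sqrt2$ we have $J=\operatorname{diag}(I,-I)$ and

$$E=\operatorname{diag}(I/\alpha,\,I),\qquad M=\operatorname{diag}\left((1+1/\alpha)I,\,W\right)+\eta I.$$

The pair is admissible. Since $\det W=1+m/\alpha$, its rates tend to (12) as $\eta\to0$. In the original coordinates,

$$M_{pv}=\frac{I-\mathbf 1\mathbf 1^\intercal}{2\alpha},$$

which has zero diagonal and commutes with $M_{vv}$.

*Step 3: balancing.* If $TJT^\intercal=J$, the map $(g,N)\mapsto(Tg,TNT^\intercal)$ preserves admissibility and the rates. We use two such maps:

- The scaling $T=\operatorname{diag}(Z,Z^{-\intercal})$ sends $M_{pv}$ to $ZM_{pv}Z^{-1}$ and $M_{vv}$ to $Z^{-\intercal}M_{vv}Z^{-1}$.
- The shear $T=\begin{bmatrix}I&H\\0&I\end{bmatrix}$, with $H$ antisymmetric, sends $M_{pv}$ to $M_{pv}+HM_{vv}$.

Scale first with $Z=M_{vv}^{1/2}$. This makes $M_{vv}=I$ and leaves $M_{pv}$ unchanged. Then choose a shear that cancels the entries of $M_{pv}$ below the diagonal. Now $M_{pv}=Q$ is strictly upper triangular.

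Finally, let $Z=\operatorname{diag}(k,k^2,\dots,k^m)$ and $Q'=-Z^{-2}Q^\intercal Z^2$. The only nonzero entries of $Q'$ are $Q'_{ij}=-k^{2(j-i)}Q_{ji}$ with $i>j$, so $Q'\to0$ as $k\to\infty$. Add $Q'$ to $N_{pv}$ and its transpose to $N_{vp}$. For large $k$ the pair stays admissible, and its rates change arbitrarily little. Scaling by $Z$ turns $M_{pv}$ into

$$Z(Q+Q')Z^{-1}=ZQZ^{-1}-(ZQZ^{-1})^\intercal,$$

which is antisymmetric. Step 1 applies, and (12) follows because $\mathcal R$ is closed. □

*Proof of Theorem 1:* For $\sigma>0$, (7) and Bernoulli's inequality give

$$\kappa\gamma\ge\left(1+\frac{\theta}{\alpha-\theta}\right)^m-1\ge\frac{m\theta}{\alpha-\theta}.$$

Since $(\alpha-\theta)/\lambda^2=e^{2(\mathcal I_S-h)/m}-1$, the controller's rates satisfy (2). For $\sigma=0$, use Lemma 1 to apply the same controller to pendulums with small $\sigma>0$, and pass to the limit in (2).

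The set described in the theorem is closed and is preserved by increasing either rate, so it contains $\mathcal R$. When $m=1$ or $\sigma=0$, Lemmas 5 and 6 supply its entire boundary. □

*Proof of Theorem 2:* The minimum of $R_M+R_S$ under (2) is

$$h+\min_{s>0}\ \tfrac12\log\left[(1+s)^m(1+m/s)\right]. \tag{13}$$

The minimizer solves $s^2+(m-1)s=1$, so $s=1/\tau$. Since $1+m\tau=\tau(1+\tau)$, the value is $h+\Phi_m$. This proves part 1.

In part 2, the upper bound follows by running $m$ single-body controllers in parallel and using Lemma 1 to make the plant noise negligible. The lower bound is trivial for $\sigma=0$. For $\sigma>0$, put $\rho=1-\theta/\alpha\in(0,1)$ in Lemma 4. Then $1+\gamma\ge\rho^{-m}$, and the Cauchy-Schwarz inequality gives

$$e^{2\mathcal I/m}\ge\frac{1+\alpha}{\rho}=\frac{\lambda^2}{\rho}+\frac{\theta}{1-\rho}\ge\left(\lambda+\sqrt\theta\right)^2.$$

In part 3, measure time in units of the sampling period $\delta$ and rescale $u$. The coefficients become $\delta^2K_0$ and $\delta K_1$, so the sampled matrices converge to those of $m$ free masses. The claim follows from part 1 and Lemma 1. □

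*Proof of Corollary 1:* Rates of independent loops add, and each is at least $\log2$. Taking $s=1$ in (13) gives $\Phi_m\le\frac12\log(2^m(m+1))$, which is below $m\log2$ for $m\ge2$. Hence some stabilizing controller has a smaller rate, and it is feasible once $c$ exceeds its finite cost. □

## IV. EXAMPLE

Consider one pendulum whose unstable mode doubles between samples, so that $\lambda=2$ and $h$ is one bit. Lemma 5 with $D=\frac12$, realized as in Appendix II, gives the following controller in the units of (1):

$$\begin{aligned}
\hat b_t&=\tfrac12z^{(2)}_{t-1}-z^{(1)}_{t-1},& z^{(1)}_t&=\tfrac78(y_t+\hat b_t)+\zeta^{(1)}_t,\\
u_t&=-z^{(1)}_t,& z^{(2)}_t&=\tfrac12\hat b_t+\zeta^{(2)}_t.
\end{aligned}$$

Here $\Sigma_\zeta$ is a large multiple of $\operatorname{diag}(\frac7{64},\frac14)$. The first component estimates the unstable mode, which the control cancels. In the limit it carries $\frac32$ bits. The second retains an estimate of the stable mode, which is needed to interpret the next observation, and carries $\frac12$ bit. No controller of any order improves on this total of two bits.

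For free masses, Theorem 2 gives the following thresholds in bits per sample.

| Number of masses | 1 | 2 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| Classic data rate | 0 | 0 | 0 | 0 | 0 | 0 |
| Separate controllers | 1 | 2 | 3 | 10 | 100 | 1000 |
| Joint controller | 1 | 1.74 | 2.27 | 4.01 | 7.36 | 10.69 |

For two masses the exact value is $\frac52\log_2\frac{1+\sqrt5}2$. For large $m$, the limiting design has $m$ sensory modes, each with signal-to-noise ratio about $1/m$, and a single memory mode with signal-to-noise ratio about $m^2$. Its total sensory rate tends to half a nat, so nearly all the information is spent on memory.

The extra bit disappears for a hanging pendulum, $\ddot p=-\omega^2p+u$ with $0<\omega<\pi$. After scaling $u$, its transfer function is $(q+1)/(q^2-2q\cos\omega+1)$. Take $z_t=y_t+\zeta_t$ and $u_t=kz_t$, with small $k>0$. The closed-loop poles are complex with modulus $\sqrt{1-k}$, and the impulse response from $\zeta$ to $y$ is $O(k)(1-k)^{t/2}$. The noiseless rate is thus $O(k)$, and $\mathcal I^*=0$ by Lemma 1. The threshold therefore jumps by exactly one bit when the restoring force vanishes.

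## V. DISCUSSION

We have determined the memory and sensory rates at which LTI retentive controllers can stabilize one inverted pendulum or any number of free masses. Charging for memory raises the threshold above the classic data rate and makes it non-additive over independent plants.

The latter has a consequence for numerical design. A method that preserves the block-diagonal structure of a decoupled task can miss the optimal rate by a factor of order $m/\log m$.

The thresholds are infima, which our controllers approach at the price of a growing quadratic cost. The full cost-information curve remains open. The restriction to LTI controllers, inherited from [1], also matters: we make no claim about nonlinear controllers, or about time-varying ones that can stay idle for long periods.

For $m\ge2$ pendulums at a fixed sampling period, Theorem 2 shows that the excess over $h$ grows linearly in $m$, but does not determine it. For bodies with unequal instability rates our lower-bound argument does not apply, because $\Delta$ is no longer block diagonal. It would be interesting to know whether unequal bodies can share memory even more cheaply than identical ones.

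## APPENDIX I: PROOF OF LEMMA 2

Since $u_t$ is a function of $z_t$,

$$P=A\Sigma_{x_t|z_t}A^\intercal+\Sigma_\xi\succ0.$$

The prediction $\bar x_t=\mathbb E[x_t|z_{t-1}]$ has covariance $N\succeq0$. Define

$$w_t=(CPC^\intercal)^{-1/2}C(x_t-\bar x_t),\qquad \hat x_t=\mathbb E[x_t|z_{t-1},Cx_t]=\bar x_t+gw_t.$$

The vector $w_t$ is standard Gaussian and independent of $z_{t-1}$.

The residual $x_t-\hat x_t$ has covariance $P-gg^\intercal$. It is independent of $(z_{t-1},Cx_t,\epsilon_t,\zeta_t)$, and hence of $(\hat x_t,z_t)$. Therefore

$$\Sigma_{\hat x_t|z_t}=\Sigma_{x_t|z_t}-(P-gg^\intercal)=E-A^{-1}\Sigma_\xi A^{-\intercal}.$$

This shows both $E\succ0$ and $\Sigma_{\hat x_t|z_t}\preceq E$.

Conditioning also on $z_{t-1}$ gives $g\Sigma_{w_t|z_t,z_{t-1}}g^\intercal\preceq E$. Multiply on the left by $(g^\intercal E^{-1}g)^{-1}g^\intercal E^{-1}$ and on the right by its transpose, to get

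$$\Sigma_{w_t|z_t,z_{t-1}}\preceq(g^\intercal E^{-1}g)^{-1}.$$

By the data-processing inequality,

$$\mathcal I_S\ge\mathbb I[w_t;z_t|z_{t-1}]=-\tfrac12\log\det\Sigma_{w_t|z_t,z_{t-1}},$$

which proves (3).

The vector $\Psi\hat x_t=\Psi\bar x_t$ is a function of $z_{t-1}$. Its covariance is $\Psi N\Psi^\intercal$, and its conditional covariance given $z_t$ is at most $I$. Its principal components with $\mu_i>1$ thus share at least $\frac12\sum_{\mu_i>1}\log\mu_i$ information with $z_t$. This proves (4). □

## APPENDIX II: PROOF OF LEMMA 3

The construction combines the estimator form of the controller in [1], [2] with covariance assignment [13].

*Controller.* Let $S=M-E=N+\Delta\succ0$. Since $A(P-\Delta)A^\intercal=P$, condition (5) says that

$$B^\perp ASA^\intercal B^{\perp\intercal}=B^\perp NB^{\perp\intercal}.$$

Hence $B^\perp AS^{1/2}=B^\perp N^{1/2}O$ for some orthogonal $O$. The matrix $N^{1/2}OS^{-1/2}-A$ is annihilated by $B^\perp$, so it equals $BL$ for some $L$. This gain satisfies

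$$(A+BL)S(A+BL)^\intercal=N.$$

Define the controller by $u_t=Lz_t$ and

$$\begin{aligned}
\bar x_t&=(A+BL)z_{t-1},\\
\hat x_t&=\bar x_t+PC^\intercal(CPC^\intercal)^{-1}(y_t-C\bar x_t),\\
z_t&=SM^{-1}\hat x_t+\zeta_t,\qquad \Sigma_\zeta=S-SM^{-1}S\succ0.
\end{aligned}$$

*Stationarity.* In the noiseless plant, suppose that $z_{t-1}$ and $x_t-\bar x_t$ are independent centered Gaussians with covariances $S$ and $P$. Then $\hat x_t$ has covariance $M$, and $x_t-\hat x_t$ is independent of it, with covariance $P-gg^\intercal$. Next, $z_t$ has covariance $S$, and $\hat x_t-z_t$ is independent of $z_t$, with covariance $E$.

It follows that $x_t-z_t$ is independent of $z_t$, with covariance

$$P-gg^\intercal+E=A^{-1}PA^{-\intercal}.$$

Since $x_{t+1}-\bar x_{t+1}=A(x_t-z_t)$, the assumed distribution is reproduced. Thus $(x_t,z_t)$ has a positive definite stationary covariance $\Xi$.

*Stability.* The closed-loop matrix $\mathcal A$ of $(x_t,z_t)$ satisfies

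$$\Xi=\mathcal A\Xi\mathcal A^\intercal+\operatorname{diag}(0,\Sigma_\zeta).$$

Suppose that it has a left eigenvector $(f,f')$ with eigenvalue $q$, where $|q|\ge1$. The equation forces $|q|=1$ and $f'=0$. Consequently $fA=qf$ and $fBL=0$.

For $\sigma>0$, $A$ has no eigenvalue of modulus 1. For $\sigma=0$, we must have $q=1$, and we can take $f=(0,f_v)$ real with $f_v\ne0$ and $f_vL=0$. Then $f_vp_t=f_vp_0+t\,f_vv_0$. Its variance is unbounded because $\Xi\succ0$, contradicting stationarity. The controller is therefore stabilizing.

*Rates.* We have

$$\mathcal I=\mathbb I[\hat x_t;z_t]=\tfrac12\log\frac{\det M}{\det E}.$$

The signal-to-noise matrix of the Gaussian channel $\hat x_t\to z_t$ is the posterior precision minus the prior precision, $E^{-1}-M^{-1}$. Given $z_{t-1}$, the input of this channel has covariance $gg^\intercal$. This gives the expression for $\mathcal I_S$ in (6). □
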